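# The Direct Shooting Method Can Be Complete at Corners: Polynomials versus Splines

Claude

*Autonomous unpublished manuscript*

*Abstract:* **At a jump of the optimal control the Hamiltonian must be continuous. This Weierstrass–Erdmann corner condition comes from moving the jump, and the direct shooting method has no parameter for that. We show that global polynomials can recover it nevertheless. We consider exactly integrated problems without path constraints, with $C^2$ data of at most quadratic growth in the control. Suppose that stationary controls of degree $N$ converge in $L^2$ to a piecewise Lipschitz control, and that their multipliers converge. The limit satisfies the corner condition if every arc contains an interval with uniform convergence and the strengthened Legendre condition. It also does so if the squared $L^2$ error is $o(\log N/N)$, and here $o$ cannot be replaced by $O$. Under a growth condition and a normality condition, polynomial minimizers and their costates converge, even when only the corner condition determines the costate. For uniform splines of any fixed degree and maximal smoothness, both conclusions fail in a scalar example.**

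## I. INTRODUCTION

The direct shooting method restricts the control of an Optimal Control Problem (OCP) to a finite-dimensional family, integrates the dynamics, and solves the resulting Nonlinear Programming (NLP) problem. Convergence of its minimizers is a classical subject [1], [2]. A method is called complete if the costates converge as well. Zhang and Huang [3] reconstruct a costate from the shooting solution. They bound its error by the errors of the terminal time and of the control in the supremum norm, with constants that involve the inverse of a controllability matrix. Their treatment covers global polynomials and local interpolation alike. Bourdin and Trélat [4] prove costate convergence for step controls under compactness and convexity assumptions, provided that the gradient condition on the Hamiltonian singles out a unique, normal costate.

When the Hamiltonian is not convex in the control, the optimal control may jump. The gradient condition then leaves the switching times undetermined, and sometimes the costate too. The missing equation is the Weierstrass–Erdmann corner condition. The usual remedy is to add the switching times to the NLP variables [5]–[7], which requires knowledge of the switching structure. For finite-difference schemes, an approximate maximum principle holds at minimizers when the terminal constraints are suitably relaxed [8]. It is also known that discretization can create local minima; see [9] for a recent example.

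Our question comes from Proposition 3 of [3], which says that letting the basis move with the terminal time changes nothing if the represented controls stay the same. For polynomials the reason is that $(t-t_0)\dot u$ has no higher degree than $u$. A polynomial can therefore follow an affine change of time exactly. Can it also follow the motion of one interior switching time? In other words, do limits of stationary points satisfy the corner condition, although no switching time is a variable?

We show that they do under any one of three convergence hypotheses (Theorem 1), and we deduce completeness at corners (Theorem 2). The rate in one hypothesis is sharp (Theorem 3). Fixed-degree uniform splines can converge in all three senses to a control with an arbitrary wrong switching time, and the costates of their global minimizers can fail to converge (Theorem 4). So at a corner the global and the local parameterization differ, and it is the global one that locates the jump. We know of no earlier result that obtains the corner condition for stationary points without variable switching times. The proof combines the classical inner variation with a polynomial identity that resembles Laguerre's polar derivative and brings in the finite Hilbert transform.

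Section II recalls the tools from approximation theory. Section III proves the corner condition, Section IV treats the costates, and Section V gives the two examples.

## II. PRELIMINARIES

### *A. Polynomial approximation*

Integrals and norms $\|\cdot\|_p$ are over $[-1,1]$ unless indicated otherwise. $\mathcal P_N$ denotes the scalar or vector polynomials of degree at most $N$. A family is *bounded in BV* if its supremum norms and total variations are bounded. The letters $C$ and $c$ denote positive constants independent of $N$.

**Lemma 1** [10]: *Convolution of $w(\cos\theta)$ with the Jackson kernel gives linear operators $Q_N:L^1\to\mathcal P_N$ such that*

$$\|Q_Nw\|_\infty\le\|w\|_\infty,\qquad \|Q_Nw-w\|_\infty\le \frac{C\operatorname{Lip}w}{N},\qquad \|Q_Nw-w\|_1\le \frac{C\operatorname{Var}w}{N}.$$

*In particular, $\|Q_Nw-w\|_2\le CN^{-1/2}$ on families bounded in BV.*

**Lemma 2** [10], [11]: *Let $T_k$ and $P_k$ be the Chebyshev and Legendre polynomials, let $t=\cos\theta$, and let $\gamma_i=4^{-i}\binom{2i}{i}$, so that $\gamma_i\le(i+1)^{-1/2}$. Then*

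$$P_k(t)=\sum_{i=0}^k\gamma_i\gamma_{k-i}\cos(k-2i)\theta,\qquad |P_k(t)|\le\min\{1,\;C((k+1)\sin\theta)^{-1/2}\},\tag{1}$$

$$\int\frac{T_k(s)-T_k(t)}{(s-t)\sqrt{1-s^2}}\,ds=\pi\frac{\sin k\theta}{\sin\theta}.\tag{2}$$

We also use two classical inequalities [10]. Bernstein's inequality states that $\|y'\|_\infty\le N\|y\|_\infty$ for a trigonometric polynomial $y$ of degree $N$. Remez's inequality states that a polynomial of degree at most $d$, bounded by 1 on a subset of measure $\beta$ of a unit interval, is bounded by $C(d,\beta)$ on that interval.

### *B. B-splines*

Let $\mathcal S_N^d$ be the $C^{d-1}$ splines of degree $d$ on $N$ equal cells. The cases $d=0$ and $d=1$ are the step approximation and the linear interpolation of [3]. In the grid variable $\xi=N(t+1)/2\in[0,N]$, this space has the B-spline basis $B_j$, $-d\le j<N$. The $B_j$ sum to one, and $B_j$ is positive on $(j,j+d+1)$ and vanishes outside the closure of this interval. On each cell, the $d+1$ nonzero B-splines form a basis of the polynomials of degree at most $d$ [10].

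## III. THE CORNER CONDITION UNDER GLOBAL PARAMETERIZATION

### *A. OCP definition*

**Problem 1**: Minimize

$$J(u)=\varphi(x(1))+\int L(x,u,t)\,dt$$

over controls $u\in L^2([-1,1];\mathbb R^m)$, subject to $\dot x=f(x,u,t)$, $x(-1)=x_0$ and $g(x(1))=0\in\mathbb R^q$. The case $q=0$ is allowed.

**Problem 2**: Solve Problem 1 with $u$ restricted to $\mathcal P_N$.

**Assumption 1**: The functions $F=(f,L)$, $\varphi$ and $g$ are $C^2$. For $x$ in bounded sets, $|F_u|\le C(1+|u|)$ and $|F_x|+|F_t|\le C(1+|u|^2)$.

This assumption is in force throughout. Given a control $v$ and a multiplier $\mu=(\nu_0,\nu)\in\mathbb R\times\mathbb R^q$, let $x[v]$ be the state and put $H=\nu_0L+\lambda^{\mathrm T}f$. The costate $\lambda[v,\mu]$ solves

$$\dot\lambda=-H_x,\qquad\lambda(1)=\nu_0\varphi_x+g_x^{\mathrm T}\nu .$$

For $\nu_0=1$ this is the costate in Eq. (117) of [3]. Along these functions define

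$$G[v,\mu]=H_u,\qquad E[v,\mu](t)=H(t)-\int_{-1}^tH_t\,ds .$$

Then $G$ is the $L^2$ gradient of $\nu_0J+\nu^{\mathrm T}g$. On any interval where $v$ is Lipschitz, the chain rule gives

$$\dot E=G\cdot\dot v.\tag{3}$$

**Definition 1**: A pair $(u_N,\mu_N)$ with $u_N\in\mathcal P_N$ is *stationary* if $G[u_N,\mu_N]$ is $L^2$-orthogonal to $\mathcal P_N$. We write $x_N,\lambda_N,G_N,E_N$ for the associated functions.

Every local minimizer of Problem 2 is stationary with some nonzero multiplier.

**Definition 2**: A control $u$ is *broken* if it jumps at points $-1<\tau_1<\dots<\tau_r<1$, is Lipschitz on each of the remaining open intervals, called *arcs*, and has a state defined on all of $[-1,1]$. The *corner condition* is

$$[H]_j:=H(\tau_j+)-H(\tau_j-)=0,\qquad j=1,\dots,r.\tag{4}$$

**Lemma 3**: *Let $u$ be broken, let $\mu$ be bounded, and let $\|v-u\|_2$ be small. Then $x[v]$ and $\lambda[v,\mu]$ are bounded in BV, and*

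$$\|x[v]-x[u]\|_\infty+\|\lambda[v,\mu]-\lambda[u,\mu]\|_\infty+\|G[v,\mu]-G[u,\mu]\|_2+\|E[v,\mu]-E[u,\mu]\|_1\le C\|v-u\|_2 .$$

*Proof.* Let $x$ and $w$ be bounded, let $v$ be arbitrary, and let $\Psi$ be $F$, $F_x$ or $F_t$. Then

$$|F_u(x,v,t)-F_u(x,w,t)|\le C|v-w|,\qquad|\Psi(x,v,t)-\Psi(x,w,t)|\le C(|v-w|+|v-w|^2).\tag{5}$$

This follows from smoothness if $|v-w|\le1$, and from the growth bounds otherwise. Gronwall's inequality, applied first to the state and then to the costate, gives their bounds. Substitution gives the bounds for $G$ and $E$. ■

### *B. Approximate inner variations*

Moving a corner corresponds to a variation $\phi\dot u$ with $\phi(\pm1)=0$. For $u\in\mathcal P_N$ its degree exceeds $N$, and the excess part carries a factor of order $N$. That factor can be cancelled by adding $N\psi u$ for a suitable $\psi$. Define

$$\phi_k(\cos\theta)=\sin\theta\sin k\theta,\qquad k\ge0.$$

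These are polynomials with $\phi_k(\pm1)=0$ and $\|\dot\phi_k\|_\infty\le2k$.

**Lemma 4**: *For $v\in\mathcal P_N$ and $k\ge0$, the uniform distance of $NT_kv+\phi_k\dot v$ from $\mathcal P_N$ is at most $3k^{5/2}\|v\|_2$.*

*Proof.* The product formulas for sines and cosines give

$$NT_kT_l+\phi_k\dot T_l=\frac{N+l}2\,T_{|l-k|}+\frac{N-l}2\,T_{l+k}.\tag{6}$$

By Eq. (1), every Chebyshev coefficient of the normalized polynomial $\sqrt{l+1/2}\,P_l$ is at most $2\sqrt{(l+1/2)/(l/2+1)}<3$. Write $v=\sum_{l\le N}a_lT_l$. Only the top $i+1$ Legendre coefficients of $v$ contribute to $a_{N-i}$, so $|a_{N-i}|\le3\sqrt{i+1}\,\|v\|_2$.

If $k\le N$, the terms of degree above $N$ are $\sum_{0\le i<k}\frac i2a_{N-i}T_{N-i+k}$, and the bound follows. If $k>N$, the whole expression is at most $N\sum|a_l|\le3N(N+1)^{3/2}\|v\|_2$. ■

For a smooth function $\psi=\sum c_kT_k$, call $\phi=\sum c_k\phi_k$ its *conjugate*. Then $\phi\in C^1[-1,1]$ and $\phi(\pm1)=0$. If $\psi$ has compact support in $(-1,1)$, Eq. (2) shows that off this support

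$$\phi(t)=\frac1\pi\int\frac{1-t^2}{s-t}\,\frac{\psi(s)\,ds}{\sqrt{1-s^2}},\qquad
\dot\phi(t)=\frac1\pi\int\Big(1+\frac{1-s^2}{(s-t)^2}\Big)\frac{\psi(s)\,ds}{\sqrt{1-s^2}}.\tag{7}$$

**Proposition 1**: *Every stationary pair satisfies*

$$\Big|\,N\int\psi\,G_N\cdot u_N\,dt-\int\dot\phi\,E_N\,dt\,\Big|\le3\|u_N\|_2\|G_N\|_1\sum_kk^{5/2}|c_k|.\tag{8}$$

*Proof.* By Eq. (3) and integration by parts, the difference on the left equals $\int G_N\cdot(N\psi u_N+\phi\dot u_N)\,dt$. Apply Lemma 4 to each term of the series, and use $G_N\perp\mathcal P_N$. ■

### *C. The corner condition*

**Theorem 1**: *Let $(u_N,\mu_N)$ be stationary pairs along a sequence of degrees $N\to\infty$. Suppose that $\mu_N\to\mu$ and that $u_N\to u$ in $L^2$, where $u$ is broken. Then the states and costates converge uniformly, and $H_u=0$ along the limit. The limit also satisfies the corner condition (4) if any one of the following holds.*

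*(a) Each arc contains a closed interval of positive length on which $u_N\to u$ uniformly and $H_{uu}$, evaluated along the limit, is positive-definite.*

*(b) $\|u_N-u\|_2^2=o(\log N/N)$.*

*(c) $\|u_N-w_N\|_2^2=O(1/N)$ for some sequence $w_N$ bounded in BV.*

*Proof.* Lemma 3 and linearity in $\mu$ give the uniform convergence. They also give $G_N\to G:=G[u,\mu]$ in $L^2$ and $E_N\to E:=E[u,\mu]$ in $L^1$. Since $G$ is orthogonal to all polynomials, $G=0$. By Eq. (3), $E$ is constant on each arc, and its jumps are the $[H]_j$.

*Case (a).* Choose an arc on which $E$ takes its largest value $E_*$, and let $K$ be the given interval in that arc. Take a smooth nonzero $\psi\ge0$ supported in the interior of $K$.

For large $N$ and $t\in K$, the function $H(x_N(t),\cdot,\lambda_N(t),t)$ is uniformly strongly convex in a ball of fixed radius about $u(t)$. Its gradient at $u(t)$ tends to zero uniformly. It therefore has a unique critical point $\bar u_N(t)$ in this ball. Because $u_N$ is bounded on $K$, the functions $x_N$ and $\lambda_N$ are uniformly Lipschitz there. By the implicit function theorem, so is $\bar u_N$.

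Convexity gives $G_N\cdot(u_N-\bar u_N)\ge0$ on $K$. Stationarity and Lemma 1 give

$$N\Big|\int\psi\,G_N\cdot\bar u_N\,dt\Big|=N\Big|\int G_N\cdot\big(\psi\bar u_N-Q_N(\psi\bar u_N)\big)\,dt\Big|\le C\|G_N\|_1\to0 .$$

Hence $\liminf N\int\psi\,G_N\cdot u_N\,dt\ge0$. The right side of Eq. (8) tends to zero, so

$$\int\dot\phi\,(E-E_*)\,dt=\int\dot\phi\,E\,dt\ge0 .$$

On the chosen arc, $E-E_*=0$. Elsewhere $E-E_*\le0$, and $\dot\phi>0$ by Eq. (7). Thus $E\equiv E_*$, which is Eq. (4).

*Cases (b) and (c).* In case (b) put $w_N=u$. In both cases let $\varepsilon_N=\|u_N-w_N\|_2+N^{-1/2}$.

The functions $\bar G_N=H_u(x_N,w_N,\lambda_N,t)$ are bounded in BV. By Eq. (5), Lemma 1 and stationarity,

$$\|G_N\|_2\le\|G_N-Q_N\bar G_N\|_2\le C\varepsilon_N .$$

If $\psi$ is a polynomial of degree at most $N/2$, then $\psi\,Q_{\lfloor N/2\rfloor}w_N\in\mathcal P_N$. Consequently

$$\Big|\int\psi\,G_N\cdot u_N\,dt\Big|=\Big|\int\psi\,G_N\cdot(u_N-Q_{\lfloor N/2\rfloor}w_N)\,dt\Big|\le C\|\psi\|_\infty\varepsilon_N^2.\tag{9}$$

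Fix a corner $\tau_j=\cos\theta_j$. For $2\le M\le N/2$ take

$$\psi=\sum_{k=1}^M\frac{\sin k\theta_j}{k}\,T_k,\qquad \phi(\cos\theta)=\sin\theta\sum_{k=1}^M\frac{\sin k\theta_j\sin k\theta}{k}.$$

The partial sums of $\sum k^{-1}\sin k\alpha$ are bounded uniformly in $\alpha$. Those of $\sum k^{-1}\cos k\alpha$ are bounded for each $\alpha\notin2\pi\mathbb Z$. Together with Parseval's identity, this gives, uniformly in $M$,

$$\|\psi\|_\infty+\|\phi\|_1\le C,\qquad\|\dot\phi\|_\infty\le2M,$$

$$\phi(\tau_j)=\tfrac12\sin\theta_j\log M+O(1),\qquad\phi(\tau_i)=O(1)\quad(i\ne j).$$

The function $E[u,\mu_N]$ is uniformly Lipschitz on the arcs. Its jump $h_{j,N}$ at $\tau_j$ tends to $[H]_j$. Lemma 3 and integration by parts yield

$$\int\dot\phi\,E_N\,dt=-\tfrac12h_{j,N}\sin\theta_j\log M+O(1+M\|u_N-u\|_2).$$

Combining this with Eqs. (8) and (9), we obtain

$$|h_{j,N}|\log M\le C\big(1+N\varepsilon_N^2+M^{5/2}\varepsilon_N+M\|u_N-u\|_2\big).\tag{10}$$

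In case (b), take $M=\lfloor N^{1/10}\rfloor$. The right side is then $o(\log N)$, so $[H]_j=0$. In case (c), let $N\to\infty$ with $M$ fixed. This gives $|[H]_j|\log M\le C$ for all $M$, and again $[H]_j=0$. ■

**Remark 1**: The mechanism can be read from Eqs. (7) and (8). Away from the corners, in the sense of distributions,

$$N\,G_N(s)\cdot u_N(s)\;\longrightarrow\;-\frac1{\pi\sqrt{1-s^2}}\sum_j\frac{(1-\tau_j^2)[H]_j}{s-\tau_j}.$$

A misplaced corner thus leaves a trace on every arc. This trace changes sign across the corner, which contradicts convexity. It is also not integrable there, which produces the logarithm in (b).

**Remark 2**: Theorem 1 extends to a free terminal time. After the affine rescaling to $[-1,1]$, which preserves $\mathcal P_N$, the terminal time is a parameter in the data. If it converges, all the estimates above hold uniformly in it.

## IV. CONVERGENCE OF THE COSTATES

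### *A. Growth and normality at a broken minimizer*

Let $\hat u$ be a feasible broken control. Shifting a switch by $\sigma$ typically costs $\sigma^2$ but changes the squared $L^2$ distance by a multiple of $|\sigma|$. We therefore measure growth by an order function of the type used by Osmolovskii [12], [13]:

$$\Gamma(t,v)=\min\Big\{|v-\hat u(t)|^2,\ \min_{j,\pm}\big(|t-\tau_j|+|v-\hat u(\tau_j\pm)|^2\big)\Big\}.$$

**Assumption 2**: There are $c,\rho>0$ such that every feasible $u$ with $\|u-\hat u\|_2\le\rho$ satisfies

$$J(u)-J(\hat u)\ge c\int\Gamma(t,u(t))\,dt.\tag{11}$$

We take $\rho$ small enough for Lemma 3 to apply.

**Assumption 3**: If a multiplier $(0,\nu)$ satisfies both $H_u=0$ and Eq. (4) along $\hat u$, then $\nu=0$.

The usual rank condition asks that $H_u=0$ alone force $\nu=0$. Assumption 3 is weaker, since it lets the switching times supply the controllability.

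The multipliers satisfying $H_u=0$ and Eq. (4) along $\hat u$ form a linear space $\mathcal M$. By Assumption 2, Pontryagin's principle applies to $\hat u$, and its nonzero multiplier lies in $\mathcal M$. By Assumption 3, $\mathcal M$ is the line spanned by one vector $(1,\hat\nu)$. Denote the corresponding state and costate by $\hat x$ and $\hat\lambda$.

### *B. The convergence theorem*

**Theorem 2**: *Let Assumptions 1–3 hold. For large $N$, the cost attains its minimum over the feasible $u\in\mathcal P_N$ with $\|u-\hat u\|_2\le\rho$. Every such minimizer $u_N$ is a local minimizer of Problem 2 and has a unique multiplier $(1,\nu_N)$. Moreover,*

$$J(u_N)-J(\hat u)=O(1/N),\qquad\|u_N-\hat u\|_2+|\nu_N-\hat\nu|+\|x_N-\hat x\|_\infty+\|\lambda_N-\hat\lambda\|_\infty\to0 .$$

*If Eq. (11) holds for all feasible controls, these $u_N$ are the global minimizers of Problem 2.*

*Proof.* Let $u_j^-$ and $u_j^+$ be the branches of $\hat u$ to the left and right of $\tau_j$, each continued across $\tau_j$ as a constant. Choose disjoint closed intervals $I_j\subset(-1,1)$ about the corners, and $\delta>0$, such that $|u_j^+-u_j^-|\ge4\delta$ on $I_j$.

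*Step 1: a feasible polynomial.* Write $\mathcal G(u)=g(x[u](1))$. Let $u^\sigma$ be $\hat u$ with the switch from $u_j^-$ to $u_j^+$ moved to $\tau_j+\sigma_j$. For a polynomial $v$, the first variation of $\nu^{\mathrm T}\mathcal G(u^\sigma+v)$ is

$$\int G\cdot v\,dt-\sum_j\sigma_j[H]_j,$$

computed with the multiplier $(0,\nu)$. By Assumption 3, the first variation of $\mathcal G$ is onto $\mathbb R^q$. Choose a linear right inverse $z\mapsto(\sigma(z),v(z))$ and put $u^z=u^{\sigma(z)}+v(z)$.

For small $z$, these controls are bounded in BV and depend continuously on $z$ in $L^1$. They satisfy $\|u^z-\hat u\|_1\le C|z|$ and $|\mathcal G(u^z)-z|\le|z|/2$. On uniformly bounded controls near $\hat u$, both $J$ and $\mathcal G$ are Lipschitz in $L^1$. Lemma 1 therefore gives

$$|z-\mathcal G(Q_Nu^z)|\le|z|/2+C_1/N .$$

By Brouwer's theorem, $\mathcal G(Q_Nu^z)=0$ for some $|z|\le2C_1/N$. This feasible polynomial tends to $\hat u$ in $L^2$ and has cost at most $J(\hat u)+C/N$. Minimizers $u_N$ now exist by compactness, and

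$$\int\Gamma(t,u_N)\,dt\le C/N.\tag{12}$$

*Step 2: convergence of the controls.* Let $R=\|\hat u\|_\infty$, and let $D(t)$ be the distance from $t$ to the corners. The definition of $\Gamma$ gives

$$\Gamma\ge(|v|-R)_+^2,\qquad\Gamma\ge cD(t)|v-\hat u(t)|^2,\qquad\Gamma\ge c\min_\pm|v-u_j^\pm(t)|^2\ \text{ on }I_j.\tag{13}$$

Use the first inequality where $D<\epsilon$ and the second elsewhere. Then $\|u_N-\hat u\|_2^2\le C(\epsilon+1/(N\epsilon))$ for every $\epsilon\in(0,1)$. Hence $u_N\to\hat u$ in $L^2$, and the constraint $\|u-\hat u\|_2\le\rho$ is eventually inactive. If Eq. (11) holds globally, the same argument puts every feasible polynomial with cost at most $J(u_N)$ inside this ball.

*Step 3: verification of hypothesis (c).* The function $y(\theta)=\sin\theta\,u_N(\cos\theta)$ is a trigonometric polynomial of degree at most $N+1$. Let $Y=\|y\|_\infty$. By Bernstein's inequality, $|y|\ge Y/2$ on a subinterval of $[0,\pi]$ of length $1/(2N+2)$. If $Y\ge4R$, then $(|u_N|-R)^2\sin\theta\ge Y^2/16$ there. Equations (12) and (13) show that $Y$ is bounded. Consequently $|u_N|\le C$ and $|\dot u_N|\le CN$ on each $I_j$.

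Put $w_N=\hat u$ outside the $I_j$. On $I_j$, let $w_N$ start on the branch nearer to $u_N$. Let it change branch whenever $u_N$ comes within $\delta$ of the other branch.

Between two consecutive changes, $u_N$ spends a time at least $c/N$ at distance at least $\delta$ from both branches. By Eqs. (12) and (13), the number of changes is bounded, so $w_N$ is bounded in BV. The unused branch is always at distance at least $\delta$ from $u_N$. Hence $|u_N-w_N|\le C\min_\pm|u_N-u_j^\pm|$ on $I_j$. Equations (12) and (13) now give $\|u_N-w_N\|_2^2\le C/N$.

*Step 4: the multipliers.* Choose any unit multipliers $\mu_N$ for $u_N$. By Theorem 1(c), all their cluster points lie in $\mathcal M$. Thus for large $N$ no nonzero multiplier has $\nu_0=0$. The constraint Jacobian therefore has full rank, the multiplier $(1,\nu_N)$ is unique, and $\nu_N\to\hat\nu$. Lemma 3 gives the convergence of the states and costates. ■

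## V. ILLUSTRATIVE EXAMPLES

### *A. The logarithmic threshold*

The first example shows that hypothesis (b) is sharp. It also shows that the Legendre condition cannot be removed from (a).

**Theorem 3**: *There is a $C^\infty$ problem with $m=3$ that satisfies Assumption 1 and has the following property. Along a sequence of degrees, it has uniformly bounded stationary controls $u_N$, with $\nu_0=1$, that converge to $u=(\operatorname{sgn}t,0,0)$ locally uniformly on $(-1,0)\cup(0,1)$, and*

$$\|u_N-u\|_2^2=O(\log N/N),\qquad[H]_1=-2 .$$

*Proof.* Take $f=0$, $\varphi=0$ and $q=0$, so that $H=L$. Write $u=(s,v,z)$, and let $N=2\ell$ with $\ell$ odd and large. The construction rests on the fact that $\operatorname{sgn}(t)P_\ell(1-2t^2)$ is orthogonal to $\mathcal P_N$.

*The first component.* Define the polynomials

$$b_N(t)=\Big(\frac{T_\ell(t)}{\ell t}\Big)^2=\frac{\sin^2(\ell\arcsin t)}{\ell^2t^2},\qquad s_N(t)=\frac{\int_0^tb_N}{\int_0^1b_N}.$$

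Both lie in $\mathcal P_N$, and $s_N$ is odd and increasing. We have

$$0\le b_N\le\min\{1,(\ell t)^{-2}\},\qquad|s_N-\operatorname{sgn}t|\le C\min\{1,(\ell|t|)^{-1}\}.$$

Also $s_N(y/\ell)\to S(y)=\frac2\pi\int_0^y\eta^{-2}\sin^2\eta\,d\eta$, locally uniformly with all derivatives. Put $s_*=S(1/4)$. For large $\ell$, the set where $|s_N|\le s_*$ lies in $|t|\le1/(2\ell)$, and $0.9\le b_N\le1$ on it.

Fix a smooth, odd, nondecreasing function $\zeta$ with $\zeta'(0)>0$ and $\zeta(s)=1$ for $s\ge s_*$.

*The second component.* On $[0,1]$ put

$$\omega(\xi)=\zeta(s_N(\sqrt\xi)),\qquad p_i(\xi)=P_i(1-2\xi),\qquad \mathcal K(\xi,\eta)=\sum_{i<\ell}(2i+1)p_i(\xi)p_i(\eta).$$

Here $\mathcal K$ is the kernel of the orthogonal projection onto $\mathcal P_{\ell-1}$, and $|\mathcal K|\le\ell^2$. The function $1-\omega$ takes values in $[0,1]$ and is supported in $[0,1/(4\ell^2)]$. Therefore

$$p(\xi)=p_\ell(\xi)+\int_0^1\mathcal K(\xi,\eta)(1-\omega(\eta))p(\eta)\,d\eta\tag{14}$$

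is a contraction equation in the supremum norm, with constant at most $1/4$. Its solution $p\in\mathcal P_\ell$ satisfies $|p|\le4/3$ and $p(0)\ge2/3$ on $[0,1]$.

Projecting Eq. (14) onto $\mathcal P_{\ell-1}$ gives $\int_0^1\omega p\,\xi^i\,d\xi=0$ for $i<\ell$. The substitution $\xi=t^2$ handles the odd powers of $t$, and parity handles the even ones. Hence

$$\zeta(s_N(t))\,p(t^2)\perp\mathcal P_N.\tag{15}$$

Inserting the bound of Eq. (1) in Eq. (14) gives

$$|p(t^2)|\le C\min\big\{1,(\ell|t|\sqrt{1-t^2})^{-1/2}\big\}.\tag{16}$$

Put $v_N(t)=\alpha_Np(t^2)$. Let $V_N$ be the odd function that is constant for $s\ge s_*$ and satisfies

$$V_N'(s)=\tfrac12\zeta'(s)\,v_N(s_N^{-1}(s))^2,\qquad|s|\le s_* .$$

Choose $\alpha_N>0$ so that $V_N(1)=1$. By Bernstein's inequality, each derivative of $y\mapsto p(y^2/\ell^2)$ is bounded on $[-1,1]$ uniformly in $\ell$. Since $p(0)\ge2/3$ and $\zeta'(0)>0$, the numbers $\alpha_N$ are bounded. It follows that $V_N$ is bounded in every $C^k(\mathbb R)$.

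*The third component and the cost.* Choose degrees $N_i$ and a smooth $V$ with $\|V_{N_i}-V\|_{C^i}\le2^{-i^2-i}$. Each difference $V_{N_i}-V$ vanishes for $|s|\ge s_*$. Let $\beta$ be smooth, supported in $(3/4,5/4)$, and equal to 1 on $[0.8,1.2]$. Define

$$L(s,v,z)=\tfrac12\zeta(s)v^2-V(s)-\sum_{i\ge1}\beta(2^iz)(V_{N_i}-V)(s).$$

The series converges in every $C^k$, and its terms have disjoint supports. For $N=N_i$ take $u_N=(s_N,v_N,2^{-i}b_N)$.

Near each point of this curve, $L$ equals $\frac12\zeta(s)v^2-V_N(s)$. Indeed, where $|s_N|\le s_*$ only the $i$-th term of the series is active, with $\beta=1$. Elsewhere all terms vanish and $V=V_N$. Hence $L_s=L_z=0$ along $u_N$, while $L_v=\zeta(s_N)v_N\perp\mathcal P_N$ by Eq. (15). So $u_N$ is stationary.

The stated convergence follows from Eq. (16) and the bounds on $s_N$ and $b_N$. Along the limit, $H=-\operatorname{sgn}t$. Finally, multiply $L$ by a smooth cutoff equal to 1 on a ball containing all the values of these controls. Then Assumption 1 holds. ■

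### *B. The local parameterization*

The second example is a switch between the control values 0 and 1. Fix smooth functions with the following properties.

- $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[3/4,\infty)$, and $\chi'>0$ in between.
- $w$ is even and nondecreasing on $[0,\infty)$, with $w(z)=z^2$ for $|z|\le1/2$ and $w(z)=1$ for $|z|\ge1$.
- $\kappa\ge0$ vanishes on $[-1,2]$ and equals $u^2$ for large $|u|$.

For a large constant $A\ge4$, put $W(u)=w(Au)\,w(A(u-1))+\kappa(u)$. When the spline degree is $d=0$, add $\chi(u)(1-\chi(u))$ to $W$. Consider

$$\dot x=\chi(u),\qquad x(-1)=0,\qquad J=\int\big(W(u)-t\chi(u)\big)\,dt .$$

In the *fixed-end* version we require $x(1)=1-\hat\tau$, where $|\hat\tau|<1$. In the *free-end* version we put $\hat\tau=0$ and $\nu=0$. With $\hat u=\mathbf 1_{t>\hat\tau}$, every feasible control satisfies

$$J(u)-J(\hat u)=\int\big(W(u)+|t-\hat\tau|\,|\chi(u)-\hat u|\big)\,dt.\tag{17}$$

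The integrand is at least $c\,\Gamma(t,u)$, so Eq. (11) holds globally.

The costate is the constant $\nu$, and $H=\nu_0W+(\nu-\nu_0t)\chi$. Every $\nu$ satisfies $H_u=0$ along $\hat u$, and the controllability matrix in Eq. (38) of [3] vanishes. However, $[H]_1=\nu-\nu_0\hat\tau$. So Assumption 3 holds, with $\hat\nu=\hat\tau$ in the fixed-end version. By Theorem 2, the costates of the global polynomial minimizers converge to $\hat\tau$. Splines behave differently, because the jump is pinned to the grid, much as a kink is pinned in a lattice [14].

**Theorem 4**: *For each $d\ge0$ there is an $A$ such that direct shooting over $\mathcal S_N^d$ has the following properties.*

*(i) In the free-end version, for every $\tau\in(-1,1)$ there are local minimizers converging to $\mathbf 1_{t>\tau}$ that satisfy all of (a), (b) and (c). The limit has $[H]_1=-\tau$.*

*(ii) In the fixed-end version with $\hat\tau$ irrational, global minimizers exist and converge to $\hat u$ in $L^2$. For infinitely many $N$, every global minimizer has a unique multiplier $(1,\nu_N)$, and $|\nu_N-\hat\nu|\ge1/3$.*

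*Proof.* We integrate in the grid variable $\xi$. Constants do not depend on $A$, or on the small number $b$ introduced below, unless indicated.

For $1\le k\le N-d-1$ put $U_k=\sum_{j\ge k}B_j$. This spline is 0 for $\xi<k$ and 1 for $\xi>k+d$. It lies strictly between these values on the *core* $(k,k+d)$. For a spline $v$, let $|v|_k$ be its $L^2$ norm outside the core. Every B-spline is nonzero on some cell outside the core, so $\|v\|_\infty\le C|v|_k$.

Fix $a>0$ such that $|v|_k\le a/A$ implies $\|v\|_\infty\le1/(2A)$. For such $v$ let $u=U_k+v$. Outside the core, $W(u)=A^2v^2$ and $\chi'(u)=0$. In the core, $|W'(u)|\le CA$, and $W'(u)$ vanishes unless $U_k$ is within $2/A$ of 0 or 1. The measure $\eta(A)$ of that part of the core tends to zero as $A\to\infty$. Hence $G=W'(u)+(\nu-t)\chi'(u)$ satisfies

$$\Big|\int Gv\,d\xi-2A^2|v|_k^2\Big|\le C\big(A\eta(A)+1+|\nu|\big)|v|_k.\tag{18}$$

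*Part (i).* Here $\nu=0$. For large $A$, Eq. (18) shows that the outward radial derivative of $J$ is positive on the sphere $|v|_k=a/A$. The minimum over the closed ball is thus attained in its interior, at a local minimizer $u_N=U_k+v$. Take the knot $k$ nearest to $\tau$. Then $\|u_N-\mathbf 1_{t>\tau}\|_2^2=O(1/N)$ in the variable $t$, which gives (b) and (c).

For (a), write $v=\sum c_jB_j$. Test stationarity with $\sum_{j\ge l}c_jB_j$, where $k+d\le l\le N-d$. Since $G=2A^2v$ on the support of this spline,

$$\int_{l+d}^Nv^2\,d\xi\le C\int_l^{l+d}v^2\,d\xi .$$

So $v$ decays geometrically to the right of the core, uniformly in $N$. The same holds on the left. Thus $u_N$ converges uniformly away from $\tau$, and $H_{uu}=2A^2$ on both arcs.

*Part (ii).* The constraint reads $\int\chi(u)\,d\xi=N(1-\hat\tau)/2$. By the intermediate value theorem, it is met by a convex combination of $U_k$ and $U_{k+1}$ with $k$ within a bounded number of cells of $\hat\tau$. This spline has cost $J(\hat u)+O(1/N)$. Global minimizers exist by coercivity, and they converge to $\hat u$ by Step 2 of Theorem 2.

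*The case $d=0$.* For infinitely many $N$, the fractional part $\vartheta$ of $N(1-\hat\tau)/2$ lies in $[1/8,1/4]$. A cell on which $0<\chi(u)<1$ contributes more than 1 to $\int W\,d\xi$. The competitor above and Eq. (17) give

$$\int W(u_N)\,d\xi\le1+\vartheta(1-\vartheta)+O(1/N)<2 .$$

So there is exactly one such cell, and $\chi(u_N)=\vartheta$ on it. Permuting the cells preserves both the constraint and $\int W\,d\xi$. Minimality therefore forces $\chi(u_N)$ to be nondecreasing, so this cell contains $\hat\tau$. If $\bar t$ is its midpoint, stationarity gives $\nu_N=\bar t-(1-2\vartheta)$. Thus $|\nu_N-\hat\tau|\ge1/2-1/N$.

*The case $d\ge1$.* We choose $b>0$ small, then $A$ large, then $N$ large. We have $\int\chi(U_k)\,d\xi=N-k-\gamma$ for a constant $\gamma$. Since $\hat\tau$ is irrational, for infinitely many $N$ there is a $k$ with

$$N(1-\hat\tau)/2=N-k-\gamma+\delta,\qquad b/A\le\delta\le2b/A .$$

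Because $\int\chi'(U_k)B_k\,d\xi>0$, the spline $U_k+\sigma B_k$ is feasible for some $0<\sigma\le Cb/A$. On its core $W\le1$. Equation (17) therefore shows that every global minimizer satisfies

$$\int W(u_N)\,d\xi\le d+Cb^2.\tag{19}$$

Call a cell *pure* if it contributes at most $1-b^2$ to this integral. On a pure cell, $u_N$ is within $1/A$ of one of the values 0 and 1 on a set of measure at least $b^2/2$. We call that value the *type* of the cell. By Remez's inequality, all B-spline coefficients active on the cell are within $C(b)/A<1/4$ of its type. Pure cells of different types thus share no B-spline, so at least $d$ cells lie between them.

By Eq. (19), at most $d$ cells are impure when $b$ is small. Since $u_N\to\hat u$, a pure cell of type 0 precedes one of type 1. It follows that there are exactly $d$ impure cells. They form the core of some $U_{k'}$, with type 0 to the left and type 1 to the right.

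Write $u_N=U_{k'}+v$. Outside the core, $W(u_N)=w(Av)$, and its integral there is at most $d+Cb^2-d(1-b^2)\le C'b^2$. Hence $|Av|\le Cb$ on at least half of each pure cell. Remez's inequality gives $|Av|\le1/2$ on all of it when $b$ is small. Therefore $A^2|v|_{k'}^2\le C'b^2\le a^2$, and Eq. (18) applies.

In the other direction, feasibility gives

$$b/A\le|k'-k+\delta|=\Big|\int\big(\chi(U_{k'}+v)-\chi(U_{k'})\big)\,d\xi\Big|\le C|v|_{k'} .$$

The continuous function $u_N$ takes the value $1/2$, so the constraint has nonzero gradient. The multiplier $(1,\nu_N)$ thus exists and is unique, and $\int Gv\,d\xi=0$. Equation (18) now yields

$$|\nu_N|\ge A\big(cb-\eta(A)\big)-1\ge2$$

for large $A$. Since $|\hat\nu|<1$, the proof is complete. ■

**Remark 3**: Exact integration matters in Theorem 1. In the free-end version, replace the integral by a positive quadrature rule and take the nodal control values as unknowns, as in a pseudo-spectral transcription. Then every assignment of the values 0 and 1 to the nodes is a strict local minimizer. So the same polynomial space can lose the corner condition under collocation and keep it under shooting.

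## VI. CONCLUSION

With global polynomials, stationarity of the shooting NLP carries more information than $H_u=0$. Under any of the three hypotheses of Theorem 1, it also enforces the corner condition in the limit, and the rate hypothesis is sharp. With growth and normality, this makes the method complete at a broken minimizer, without any knowledge of the switching structure. Uniform splines of fixed degree and maximal smoothness do not have these properties in general.

Path constraints and a convergence rate for the costates have not been treated. The stationary points of Theorem 3 are not local minimizers. It remains open whether $L^2$ convergence alone implies the corner condition for polynomial local minimizers.
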